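# The Nearest Correlation Matrix Problem with Random Weights: Limiting Value, Rank and a Sharp Completion Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the entrywise weighted nearest correlation matrix problem as the order $n$ tends to infinity. The weights are independent, identically distributed and bounded. The data matrix is independent of them and orthogonally invariant, with a bounded spectrum whose limit has mean one and charges the negative axis. We give an exact formula for the limiting optimal value, with zero weights allowed. For nonconstant weights bounded away from zero, we also determine the limiting spectrum and rank of the solution: the weights act like additional semicircular noise of an explicit variance. Finally, when each entry of the data is prescribed independently with probability $p$, we find the sharp threshold in $p$ for the existence of a completion to a correlation matrix. For independent $N(0,2/n)$ entries the threshold is $1/2$.

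2020 *Mathematics Subject Classification.* 90C22, 60B20, 15A83.

*Key words and phrases.* Convex quadratic semidefinite programming, nearest correlation matrix, eigenvalue minimization, matrix completion, free probability.

## 1. Introduction

### 1.1. Overview

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$. Given data $B\in\mathcal S^n$ and nonnegative weights $H\in\mathcal S^n$ with zero diagonal, the weighted nearest correlation matrix problem is

$$
\text{(P)}\qquad v_n=\min\Big\{\frac1{2n}\sum_{i\ne j}H_{ij}(X_{ij}-B_{ij})^2\ \Big|\ X_{ii}=1\ \forall i,\ X\succeq0\Big\}.
$$

This is a convex quadratic semidefinite program with $\mathcal Q(X)=H\circ X$ and $C=-H\circ B$. Its dual is equivalent to

$$
\text{(Eigform)}\qquad \min_{X,y}\ n\lambda_1(-C-\mathrm{Diag}(y)-\mathcal Q(X))+\sum_i y_i+\tfrac12\langle X,\mathcal Q(X)\rangle .
$$

Problem (P) comes from finance [11]. It is considered difficult because no formula is known for the projection onto the semidefinite cone in an entrywise weighted norm. Numerical methods include interior-point [20] and augmented Lagrangian methods [17, 19].

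Lin [12] applied an inexact spectral bundle method to (Eigform) and tested it with random weights and at most 30 bundle columns. Such a method models the top eigenspace at a minimizer. It is therefore natural to ask how large this eigenspace is, and how the weights determine the solution.

We answer these questions under the following assumptions.

**(A1)** $B=O\Lambda O^T$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal with $\sup_n\|\Lambda\|<\infty$. The spectral distribution of $\Lambda$ converges to a law $\mu$ with mean one and $\mu((-\infty,0))>0$.

**(A2)** The weights $H_{ij}$, $i<j$, are independent copies of a fixed bounded random variable $h\ge0$, and are independent of $B$.

The mean in (A1) is a normalization, since the diagonal of $B$ plays no role. The last condition in (A1) says that the data need repair.

For $\sigma>0$, let $\nu_\sigma$ be the free convolution of $\mu$ with the centered semicircle law of variance $\sigma^2$. Define $t_\sigma$ by $\int(x-t_\sigma)_+\,d\nu_\sigma=1$, and put

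$$
\begin{aligned}
d(\sigma)&=\iint\frac{(x-t_\sigma)_+-(y-t_\sigma)_+}{x-y}\,d\nu_\sigma(x)\,d\nu_\sigma(y),\\
D(\sigma)&=\int\min(x,t_\sigma)^2\,d\nu_\sigma(x)+(2d(\sigma)-1)\sigma^2 .
\end{aligned}\tag{1.1}
$$

We prove three results. All limits of random quantities are in probability.

1. Under (A1) and (A2), $v_n$ converges to
$$
V(h)=\inf\big\{\tfrac12\mathbb E[hU^2]\ \big|\ \sigma>0,\ \mathbb EU^2=D(\sigma),\ \operatorname{Var}U\le\sigma^2d(\sigma)^2\big\},\tag{1.2}
$$
where $U$ ranges over random variables jointly distributed with $h$ (Theorem 3.3).

2. If, in addition, $h$ is nonconstant and bounded away from zero, two scalar equations determine $\sigma$. The rank of the solution and the optimal eigenvalue multiplicity in (Eigform) are then both $n\,\nu_\sigma((t_\sigma,\infty))+o(n)$ (Theorem 3.2).

3. Under (A1), prescribe each off-diagonal pair of entries of $B$ independently with probability $p$, and let
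$$
p_c=\sup_{\sigma>0}\frac{\sigma^2d(\sigma)^2}{D(\sigma)} .\tag{1.3}
$$
With probability tending to one, an exact completion to a correlation matrix exists if $p<p_c$ and does not exist if $p>p_c$ (Theorem 3.4).

For linear objectives there is always a solution of rank $O(\sqrt n)$ [15]. The rank for random linear objectives was predicted in [10] and is the subject of the recent preprints [4, 22]. Here the rank is proportional to $n$, and the randomness of the quadratic operator affects it at leading order.

Exact asymptotics of the above kind are familiar for Gaussian or uniformly rotated measurement operators [1, 3, 6]. That theory does not apply to $H\circ X$, which is diagonal in a fixed basis. To our knowledge, none of the three results was previously known. A related heuristic use of free convolution, for the Lovász number, appears in [8].

Our method borrows several ideas. Describing a convex optimum through an iteration that converges to it follows Bayati and Montanari [3]. The iteration has the divergence-free form of [13, 18], which was applied to low-rank recovery in [21]. Universality for such iterations with entrywise nonlinearities is proved in [7].

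The main new step is Theorem 3.1. It shows that alternating *spectral* functions with *entrywise* multiplication by the same random weights produces an asymptotically free semicircular family. We pass from approximate to exact feasibility by the two-round exposure argument of random graph theory.

Section 2 treats the dual and the limiting problem. Section 3 presents the iteration and the main theorems. Section 4 gives explicit examples, and Section 5 concludes. Theorem 3.1 is proved in Appendix A.

### 1.2. Basic notation and terminology

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for its operator norm, Frobenius norm and largest absolute entry. We set

$$
\langle M,M'\rangle=\operatorname{tr}M^TM',\qquad (M,M')=\tfrac1n\langle M,M'\rangle,\qquad \|M\|_{\rm row}^2=\max_i\sum_{j\ne i}M_{ij}^2 .
$$

Further, $|M|_2^2=(M,M)$, and $|M|_1$ is the trace norm divided by $n$. "With high probability" (whp) means with probability tending to one. A GOE matrix has off-diagonal variance $1/n$. In estimates, $C$ denotes a constant independent of $n$.

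Limits are represented in a tracial von Neumann algebra with trace $\tau$ and norm $|x|_2^2=\tau(x^*x)$; see [14]. For a word $\Theta$, let $\partial_r\Theta=\sum A\otimes A'$, summed over the factorizations $\Theta=As_rA'$. A centered semicircular family $(s_r)$ free from $w$ satisfies

$$
\tau(s_l\Theta)=\sum_r\tau(s_ls_r)\,(\tau\otimes\tau)(\partial_r\Theta)\tag{1.4}
$$

for all polynomials $\Theta$ in $w,s_1,s_2,\dots$. Given the covariances and the law of $w$, this recursion determines all joint moments. Uncorrelated linear combinations of the family are free. By [5], $\nu_\sigma$ has no atoms.

We use two probabilistic inequalities.

**(T1)** [16, Theorem 2.2]. Let $\omega,\omega'$ be independent standard Gaussian vectors. Let $M$ be a smooth map into a finite-dimensional normed space, with $M$ and its differential $\nabla M$ of polynomial growth. For $q\ge1$,
$$
\mathbb E\|M(\omega)-\mathbb EM\|^q\le(\pi/2)^q\,\mathbb E\|\nabla M(\omega)[\omega']\|^q .
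$$

**(T2)** [2, Corollary 3.12 and Remark 3.13]. Let $Y\in\mathcal S^n$ have zero diagonal and independent centered entries above it. Suppose that $|Y_{ij}|\le|R_{ij}|$ for a deterministic $R$. Then, with an absolute constant $C$,
$$
\mathbb P\big(\|Y\|>C\|R\|_{\rm row}+z\big)\le n\exp\big(-z^2/(C\|R\|_{\max}^2)\big),\qquad z>0 .
$$

## 2. The Lagrange dual and the limiting problem

The identity is strictly feasible for (P). Hence each solution $X^*$ has a dual slack $Z^*$ with

$$
Z^*=H\circ(X^*-B)+\mathrm{Diag}(y^*)\succeq0,\qquad Z^*X^*=0 .\tag{2.1}
$$

**Proposition 2.1.** *At every minimizer of (Eigform), the multiplicity of $\lambda_1$ is $\dim\ker Z^*$.*

*Proof.* Given $(X;y)$, put $Z=\lambda_1I+C+\mathrm{Diag}(y)+\mathcal Q(X)\succeq0$. Up to a constant, the objective equals
$$
\langle Z,X^*\rangle+\tfrac12\langle X-X^*,\mathcal Q(X-X^*)\rangle .
$$
This is nonnegative and vanishes at $(X^*;y^*)$. At a minimizer we therefore have $ZX^*=0$ and $\mathcal Q(X)=\mathcal Q(X^*)$. Thus $Z-Z^*$ is diagonal and annihilates $X^*$, which has unit diagonal. So $Z=Z^*$. □

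We now interpret (1.1). Let $b$ have law $\mu$, and let $s$ be a standard semicircular element free from $b$. Then

$$
x_\sigma=(b+\sigma s-t_\sigma)_+
$$

is the $L^2$ projection of $b+\sigma s$ onto $\{x\ge0\mid\tau(x)=1\}$.

Approximate $(\cdot-t_\sigma)_+$ uniformly on the spectrum by polynomials with uniformly bounded derivatives. Since $\nu_\sigma$ has no atoms, (1.4) gives $\tau(x_\sigma s)=\sigma d(\sigma)$. Expanding the square then gives $D(\sigma)=|x_\sigma-b|_2^2$. We write

$$
a=\sigma d(\sigma),\qquad f_\sigma=x_\sigma-b-as,\qquad m=|f_\sigma|_2,\qquad \rho=\nu_\sigma((t_\sigma,\infty)).
$$

Then $\tau(f_\sigma)=\tau(f_\sigma s)=0$ and $D=m^2+a^2$.

**Proposition 2.2.** *The functions $d$ and $D$ are continuous, and there is $c>0$, depending only on $\mu$, such that:*

(i) *$a\le2$, $\ D\le|1-b|_2^2+4\sigma$ and $m\ge c$;*

(ii) *$0<\rho<1$ and $0<d\le1-c$, and $d\ge c$ for $\sigma\le4$;*

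(iii) *if $m',a'$ correspond to $\sigma'$, then $m(m'-m)\ge(\sigma-a)(a'-a)$.*

*In particular, $0<p_c<1$.*

*Proof.* Continuity holds because projections are nonexpansive.

(i) We have $a=\tau(x_\sigma s)\le\|s\|=2$. Comparing $x_\sigma$ with the feasible point $1$ gives $D\le|1-b|_2^2+2\sigma a$. With $b_-=(-b)_+$, we have $\tau(f_\sigma b_-)\ge|b_-|_2^2$. Hence $m\ge|b_-|_2>0$.

(ii) Formula (1.1) gives $\rho^2\le d\le1-(1-\rho)^2$. By Cauchy–Schwarz, $\rho\ge|x_\sigma|_2^{-2}$, which proves the lower bounds.

Since $\nu_\sigma$ has mean one, $0\le t_\sigma\le\|b+\sigma s\|$. Testing against the projection $1_{b<0}$ gives
$$
\tau\big((t_\sigma-b-\sigma s)_+\big)\ge\tau(b_-)>0 .
$$
Thus $1-\rho>0$, with a uniform bound for $\sigma\le4$. For $\sigma\ge4$, (i) gives $d\le1/2$.

(iii) The projection inequality $\tau((x_\sigma-b-\sigma s)(x_{\sigma'}-x_\sigma))\ge0$ reads
$$
\tau(f_\sigma(f_{\sigma'}-f_\sigma))\ge(\sigma-a)(a'-a).
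$$
Now apply Cauchy–Schwarz.

Finally, $0<a^2/D\le4/(4+c^2)$. □

**Proposition 2.3.** *Let $h$ be nonconstant with $0<h_-\le h\le h_+$. There is a unique pair $\sigma,\chi>0$ such that $u=1/(1+\chi h)$ satisfies*

$$
\mathbb Eu=1-d(\sigma),\qquad \frac{\operatorname{Var}u}{\mathbb Eu^2}=\frac{\sigma^2d(\sigma)^2}{D(\sigma)} .\tag{2.2}
$$

*The infimum in (1.2) is attained at this $\sigma$ and $U=mu/(1-d)$. Moreover, $U\le C_0$, where $C_0$ depends only on $\mu$ and an upper bound $K$ for $h_+/\mathbb Eh$.*

*Proof.* The first equation defines a continuous function $\chi(\sigma)$. For $\sigma\le4$ it stays in a compact subset of $(0,\infty)$. As $\sigma\to0$, the left side of the second equation is thus bounded away from zero, while the right side tends to zero.

Next, $d\ge\chi\mathbb Eh/(1+\chi h_+)$ implies $1-Kd\le u\le1$. For $\sigma\ge4K$ we have $Kd\le1/2$, so the left side is at most $4K^2d^2$. The right side is at least $d^2\sigma^2/(|1-b|_2^2+4\sigma)$, which is larger for large $\sigma$.

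A solution therefore exists, and every solution has $\sigma$ bounded in terms of $\mu$ and $K$. Proposition 2.2 then gives $U\le C_0$.

At a solution, $\mathbb EU=m$, $\operatorname{Var}U=a^2$ and $\mathbb EU^2=D$. With $\alpha=d/(\chi(1-d))$, a direct computation gives

$$
hU=\alpha\big(m-(1/d-1)(U-m)\big).\tag{2.3}
$$

Let $(\sigma',U')$ be feasible in (1.2). Replacing $U'$ by $|U'|$, we may assume $\mathbb EU'\ge m'$. Also $\operatorname{Cov}(U,U')\le aa'$. By (2.3) and Proposition 2.2(iii),
$$
\mathbb E[hU(U'-U)]\ge\alpha\big(m(m'-m)-(\sigma-a)(a'-a)\big)\ge0 .
$$
Hence $\mathbb E[hU'^2]\ge\mathbb E[hU^2]+\mathbb E[h(U'-U)^2]$.

This proves optimality, and shows that all solutions of (2.2) give the same $U$. Since $h$ is nonconstant, $U$ determines $\chi$, then $d$, and then $\sigma=\sqrt{\operatorname{Var}U}/d$. □

## 3. The iteration and the main theorems

### 3.1. The iteration

Let $W$ be a GOE matrix, and let $w$ be its semicircular limit. Let $g_{ij}=g_{ji}$, $i<j$, be independent standard Gaussians, independent of $W$. For a function $\psi$ on $\mathbb R$, let $\psi\circ M$ have off-diagonal entries $\psi(g_{ij})M_{ij}$ and zero diagonal. We write $\mathbb E\psi$ for the standard Gaussian mean.

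Fix a polynomial $\xi$ with $\mathbb E\xi=0$ and real self-adjoint noncommutative polynomials $\Phi_k$. Define

$$
F_1=\Phi_1(W),\qquad S_k=\xi\circ F_k,\qquad F_{k+1}=\Phi_{k+1}(W,S_k).\tag{3.1}
$$

In parallel, define a centered semicircular family $(s_k)$, free from $w$, by

$$
f_1=\Phi_1(w),\qquad \tau(s_ks_l)=\mathbb E\xi^2\;\tau(f_kf_l),\qquad f_{k+1}=\Phi_{k+1}(w,s_k).\tag{3.2}
$$

**Theorem 3.1.** *Suppose that $\tau(f_k)=0$ and $(\tau\otimes\tau)(\partial_kf_{k+1})=0$ for all $k$. Then the following hold for each fixed $k$.*

(i) *For every real polynomial $\Theta$, whp*
$$
\big\|\Theta(W,S_1,\dots,S_k)-\tau(\Theta(w,s_1,\dots,s_k))\,I\big\|_{\max}\le n^{-1/3}.
$$

(ii) *For every almost everywhere continuous $\psi$ of polynomial growth, the squared row norms of $\psi\circ F_k$ converge to $\mathbb E\psi^2\,\tau(f_k^2)$, uniformly over the rows.*

The proof is given in Appendix A.

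### 3.2. An approximate primal–dual pair

Assume (A1), (A2) and the hypotheses of Proposition 2.3. Fix the solution of (2.2) and write $t=t_\sigma$. Realize $H_{ij}=h(g_{ij})$ with a nondecreasing function $h$, so that $U$ is also a monotone function of the Gaussian variable.

**Proposition 3.1.** *For each $\varepsilon\in(0,1)$ there are random $\widetilde X,\widetilde Z\succeq0$ and $F\in\mathcal S^n$ such that, whp and with $C$ independent of $\varepsilon$:*

(i) *$\max_i|\widetilde X_{ii}-1|\le\varepsilon$, $\ |\widetilde Z\widetilde X|_1\le\varepsilon$ and $|\widetilde X|_2+|\widetilde Z|_2\le C$;*

(ii) *$\|\widetilde X-B-U\circ F\|_{\rm row}\le\varepsilon$ and $\|\widetilde Z-(hU)\circ F\|_{\rm row}\le\varepsilon$;*

(iii) *the off-diagonal entries of $\widetilde X,\widetilde Z,B$ are at most $n^{-1/3}$ in absolute value;*

(iv) *the spectral distribution of $\widetilde X-\widetilde Z/\alpha+tI$ is within Wasserstein-1 distance $\varepsilon$ of $\nu_\sigma$.*

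*Moreover, for each bounded, almost everywhere continuous $\psi$, the squared row norms of $\psi\circ F$ converge uniformly to $\mathbb E\psi^2$.*

*Proof.* We call a quantity small if it can be made arbitrarily small by choices that do not depend on $n$.

*Step 1: polynomial data.* Couple $W$ and $B$ so that they have the same eigenvectors, with eigenvalues in the same order. Take $b=\beta(w)$, where $\beta$ is the nondecreasing map sending the semicircle law to $\mu$. Choose a polynomial $\tilde\beta$ close to $\beta$ in $L^2$, and set $\tilde b=\tilde\beta(w)$ and $\widetilde B=\tilde\beta(W)$.

Then $|B-\widetilde B|_2\to|b-\tilde b|_2$. Conditionally on the eigenvalues, the eigenvectors are Haar distributed. Concentration on the sphere shows that, whp, $\|B-\widetilde B\|_{\rm row}$ is small and $B$ satisfies (iii).

Choose squares of polynomials $P_+,P_-$ that approximate $(x-t)_+$ and $(t-x)_+$ uniformly on the spectrum of $\tilde b+\sigma s$. Put
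$$
\Phi(w,z)=P_+(\tilde b+z)-\tilde b-\tilde d\,z-\tilde c,
$$
where $\tilde c,\tilde d$ make $\Phi(w,\sigma s)$ orthogonal to $1$ and $s$. The positive part is nonexpansive in $L^2$. Hence $\tilde c$, $\tilde d-d$ and $\eta=|\Phi(w,\sigma s)-f_\sigma|_2$ are small. Let $\tilde m=|\Phi(w,\sigma s)|_2$.

The function $\xi_*=(U/m-1)/d$ has mean zero and variance $\sigma^2/m^2$. Choose a polynomial $\xi$ close to it in $L^2$, with mean zero and variance $\sigma^2/\tilde m^2$.

Run (3.1) with $\Phi_1(w)=\tilde mw$ and $\Phi_k=\Phi$ for $k\ge2$. By induction, every $s_k$ has variance $\sigma^2$. By (1.4), the hypotheses of Theorem 3.1 hold.

*Step 2: contraction.* Put $x_k=(b+s_k-t)_+$, $\Delta=s_k-s_{k-1}$ and $\Delta_x=x_k-x_{k-1}$. Any $s_l$ is a multiple of $s_k$ plus a centered element free from $\{w,s_k\}$. Therefore $\tau(x_ks_l)=d\,\tau(s_ks_l)$, and so $\tau(\Delta_x\Delta)=d|\Delta|_2^2$.

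Projection onto the positive cone gives $|\Delta_x|_2^2\le\tau(\Delta_x\Delta)$. It follows that
$$
|\Delta_x-d\Delta|_2^2\le d(1-d)|\Delta|_2^2 .
$$
By (3.2),
$$
|s_{k+1}-s_k|_2\le\frac{\sigma}{\tilde m}\Big(\sqrt{d(1-d)}\,|s_k-s_{k-1}|_2+2\eta\Big).
$$
Since $0<u<1$, we have
$$
\frac{\sigma^2d(1-d)}{m^2}=\frac{\operatorname{Var}u}{\mathbb Eu\,(1-\mathbb Eu)}<1 .
$$
Thus $|s_{k+1}-s_k|_2$ is small for some fixed $k$.

*Step 3: the pair.* Set
$$
\widetilde X=P_+(\widetilde B+S_k),\qquad \widetilde Z=\alpha P_-(\widetilde B+S_k),\qquad F=F_{k+1}/\tilde m .
$$
On the limiting spectrum, $P_+P_-$ is small and $P_+-P_-$ is close to $x-t$. Theorem 3.1 therefore gives (i), (iii), (iv) and the last assertion.

Apply Theorem 3.1(i) to squares. It shows that a self-adjoint polynomial whose limit is small in $L^2$ has small row norm whp. So, up to errors that are small in $\|\cdot\|_{\rm row}$,
$$
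\widetilde X-\widetilde B\approx F_{k+1}+dS_{k+1},\qquad \widetilde Z/\alpha\approx F_{k+1}-(1-d)S_{k+1}.
$$
By Theorem 3.1(ii), we may replace $\xi$ by $\xi_*$ in $S_{k+1}$. Finally, $m(1+d\xi_*)=U$, and $\alpha m(1-(1-d)\xi_*)=hU$ by (2.3). This proves (ii). □

### 3.3. Spectrum and rank

**Theorem 3.2.** *Assume (A1) and (A2), with $h$ nonconstant and bounded away from zero. Let $\sigma$ and $U$ be as in Proposition 2.3, and let $X^*$ solve (P).*

(i) *The spectral distribution of $X^*$ converges to the law of $(x-t_\sigma)_+$ under $\nu_\sigma$.*

(ii) *Both $\operatorname{rank}(X^*)/n$ and $\dim\ker Z^*/n$ converge to $\rho=\nu_\sigma((t_\sigma,\infty))\in(0,1)$.*

(iii) *For every continuous $\psi\ge0$,*
$$
\frac1n\sum_{i\ne j}\psi(H_{ij})(X^*_{ij}-B_{ij})^2\to\mathbb E[\psi(h)U^2].
$$
*In particular, $v_n\to V(h)$.*

*Proof.* Take the matrices of Proposition 3.1 with $\varepsilon<1/2$. Rescale the rows and columns of $\widetilde X$ to obtain a correlation matrix $\widehat X$. Then $|\widehat X-\widetilde X|_2\le C\varepsilon$. The off-diagonal part $R$ of $\widetilde Z-H\circ(\widehat X-B)$ satisfies $|R|_2\le C\varepsilon$.

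Since $X^*-\widehat X$ has zero diagonal, (2.1) gives
$$
\big(H\circ(X^*-\widehat X)-R,\ X^*-\widehat X\big)=(Z^*-\widetilde Z,\ X^*-\widehat X)\le(\widetilde Z,\widehat X)\le C\varepsilon .
$$
As $h\ge h_->0$, we obtain $|X^*-\widetilde X|_2\le C\sqrt\varepsilon$. Letting $\varepsilon\to0$ proves (iii).

It also follows that $Z^*-\widetilde Z=R'+\Delta$, with $\Delta$ diagonal and $|R'|_2\le C\sqrt\varepsilon$. Using $X^*_{ii}=1$ and $Z^*X^*=0$, we find
$$
|\Delta|_1\le|\Delta X^*|_1=|\widetilde ZX^*+R'X^*|_1\le C\sqrt\varepsilon .
$$
Thus $M=X^*-Z^*/\alpha$ is within $C\sqrt\varepsilon$ of $\widetilde X-\widetilde Z/\alpha$ in $|\cdot|_1$. This norm dominates the Wasserstein-1 distance between spectral distributions. Hence the spectral distribution of $M+tI$ converges to $\nu_\sigma$.

By complementarity, $X^*=M_+$ and $Z^*=\alpha(-M)_+$ exactly. Since $\nu_\sigma$ has no atom at $t$, (i) and (ii) follow. □

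*Remark 3.1.* By Proposition 2.1, the optimal top eigenspace in (Eigform) has dimension $(\rho+o(1))n$ in this setting. A spectral bundle [9, 12] needs that many columns to span it.

### 3.4. The value for general weights

When weights can vanish, strong convexity is lost. We then need a dual matrix that vanishes exactly on those entries and is nearly semidefinite in *operator* norm. We obtain it by holding back part of the randomness.

**Theorem 3.3.** *Under (A1) and (A2), $v_n\to V(h)$.*

*Proof.* For the upper bound, increase the weights to $h'=h+\delta(1+\zeta)$, where $\zeta$ is an independent fair Bernoulli variable. The value can only increase, and by Theorem 3.2 the new value converges to $V(h')$. For every feasible pair in (1.2),
$$
V(h')\le\tfrac12\mathbb E[hU^2]+\delta D(\sigma).
$$
Let $\delta\to0$ and take the infimum.

For the lower bound we may assume $\mathbb Eh>0$. Fix small $\kappa,\delta>0$ and put
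$$
h'=\delta+\zeta\,h\,1_{h\ge\kappa},
$$
where now $\zeta$ is an independent Bernoulli variable of mean $1-\kappa$. Let $U$ be the minimizer for $h'$. By Proposition 2.3, $U\le C_0$ uniformly for small $\kappa,\delta$. Using this $U$ in (1.2) for $h$ gives

$$
V(h)\le V(h')+C\kappa .\tag{3.3}
$$

Generate the weights $H'$ first, and construct $\widetilde X,\widetilde Z$ for them by Proposition 3.1. Then draw the $H_{ij}$ independently from their conditional laws given $H'_{ij}$. Let $\Omega_0=\{H'_{ij}=\delta\}$ and $\theta=\mathbb P(h\ge\kappa\mid h'=\delta)>0$. Define
$$
Y_{ij}=\widetilde Z_{ij}\big(\theta^{-1}1_{H_{ij}\ge\kappa}-1\big)\quad\text{on }\Omega_0,
$$
and $Y_{ij}=0$ elsewhere.

Conditionally on the first round, the entries of $Y$ are independent and centered. The restriction of $\widetilde Z$ to $\Omega_0$ has row norm at most $C_0\delta+\varepsilon+o(1)$. For $\varepsilon\le\delta$, (T2) gives $\|Y\|\le C_\kappa\delta$ whp.

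Thus $Z=\widetilde Z+Y\succeq-C_\kappa\delta I$, and $Z_{ij}=0$ whenever $i\ne j$ and $H_{ij}<\kappa$. Let $B^\circ$ be $B$ with its diagonal replaced by ones. Every correlation matrix $X$ satisfies $(Z,X)\ge-C_\kappa\delta$. Completing the square entrywise gives
$$
v_n\ge-C_\kappa\delta-(Z,B^\circ)-\frac1{2n}\sum_{H_{ij}\ge\kappa}\frac{Z_{ij}^2}{H_{ij}} .
$$

We estimate the two terms whp, with $O(\varepsilon)$ allowed to depend on $\kappa$ and $\delta$. First, $|(Y,B^\circ)|\le C_\kappa\delta$ and
$$
-(\widetilde Z,B^\circ)=(\widetilde Z,\widetilde X-B^\circ)+O(\varepsilon)=\mathbb E[h'U^2]+O(\varepsilon)=2V(h')+O(\varepsilon).
$$
Second, $H_{ij}=H'_{ij}-\delta\ge\kappa$ outside $\Omega_0$. Therefore
$$
\frac1{2n}\sum_{H_{ij}\ge\kappa}\frac{Z_{ij}^2}{H_{ij}}\le(1+\delta/\kappa)V(h')+C_\kappa\delta^2+O(\varepsilon).
$$
Hence $v_n\ge(1-\delta/\kappa)V(h')-C_\kappa\delta-O(\varepsilon)$. Use (3.3), and let $\varepsilon$, $\delta$ and $\kappa$ tend to zero in this order. □

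### 3.5. Exact completion

**Theorem 3.4.** *Assume (A1) and fix $p\in(0,1)$. Let $\Omega$ contain each pair $\{i,j\}$, $i\ne j$, with probability $p$, independently of the other pairs and of $B$.*

(i) *If $p<p_c$, then whp some positive definite correlation matrix agrees with $B$ on $\Omega$.*

(ii) *If $p>p_c$, then whp no correlation matrix agrees with $B$ on $\Omega$.*

*Proof.* (i) Choose $p'$ and $\sigma_0$ with $p<p'<\sigma_0^2d(\sigma_0)^2/D(\sigma_0)$. By continuity of the projection, the last inequality persists for the data
$$
B'=I+(1+\kappa)(B-I)
$$
with a small $\kappa>0$. These data also satisfy (A1). From now on, $d$, $D$ and $V$ refer to $B'$.

Let $J$ be the upper half-line of Gaussian measure $p'$, and take the weights $h'=\delta+1_J$. The variable $\sqrt{D(\sigma_0)/(1-p')}\,1_{J^c}$ has second moment $D(\sigma_0)$ and variance $p'D(\sigma_0)$, so it is feasible in (1.2). The minimizer $U$ therefore satisfies
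$$
\mathbb E[1_JU^2]\le2V(h')\le\delta D(\sigma_0).
$$

Apply Proposition 3.1 to $B'$ and $h'$ with $\varepsilon=\sqrt\delta$. Whp the residual $R=1_J\circ(B'-\widetilde X)$ has $\|R\|_{\rm row}\le C\sqrt\delta$ and $\|R\|_{\max}\le2n^{-1/3}$, with $C$ independent of $\delta$.

Now generate $\Omega$ by keeping each pair with $g_{ij}\in J$ independently with probability $p/p'$. Set
$$
Y_{ij}=\begin{cases}R_{ij}&\text{if }\{i,j\}\in\Omega,\\[2pt] -\dfrac{p}{p'-p}\,R_{ij}&\text{otherwise.}\end{cases}
$$
These entries are conditionally independent and centered, so (T2) gives $\|Y\|\le C\sqrt\delta$ whp.

The matrix $X'=\widetilde X+Y+\mathrm{Diag}(1-\widetilde X_{ii})$ has unit diagonal and agrees with $B'$ on $\Omega$. For small $\delta$ it satisfies $X'\succ-\kappa I$. Then $(X'+\kappa I)/(1+\kappa)$ is the required completion.

(ii) Let $h$ be Bernoulli with mean $p$. Every feasible pair in (1.2) satisfies
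$$
\sqrt{(1-p_c)D}\le|\mathbb EU|\le\sqrt{(1-p)D}+\sqrt{\mathbb E[hU^2]} .
$$
Since $D\ge c^2$, we get $V(h)>0$. A completion would force $v_n=0$ for the weights $1_\Omega$. By Theorem 3.3 this has probability tending to zero. □

## 4. Examples

Let $B=I+\gamma G$, where $G$ is GOE and $\gamma>1/2$. Our theorems apply after conditioning on the eigenvalues of $G$. Here $\nu_\sigma$ is the semicircle law with mean one and variance $\gamma^2+\sigma^2$.

Put $r=3\pi/4$ and suppose that $\gamma^2+\sigma^2=r^2$. Since $\tau(s_+)=4/(3\pi)$, symmetry and (1.1) give

$$
t_\sigma=1,\qquad \rho=d=\tfrac12,\qquad D=\tfrac12r^2-1 .\tag{4.1}
$$

**Example 4.1.** *For independent $N(0,2/n)$ off-diagonal entries, $p_c=1/2$.*

*Proof.* Take $\gamma^2=2$ and $\sigma^2=r^2-2$. By (4.1), $D=\sigma^2/2$ and $a=m=\sigma/2$. Proposition 2.2(iii) gives $m'\ge a'$ for every $\sigma'$. Hence $a'^2/D(\sigma')\le1/2$, with equality at $\sigma$. □

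**Example 4.2.** *Let $h$ take the values $k>1$ and $1/k$ with equal probability, and let*
$$
\gamma^2=r^2-(r^2-2)\frac{(k-1)^2}{k^2+1}.
$$
*Then $\operatorname{rank}(X^*)/n\to1/2$ and $v_n\to k(r^2-2)/(2(k^2+1))$.*

*Proof.* For $\chi=1$ we have
$$
\mathbb Eu=\frac12,\qquad \frac{\operatorname{Var}u}{\mathbb Eu^2}=\frac{(k-1)^2}{2(k^2+1)},\qquad \frac{\mathbb E[hu^2]}{\mathbb Eu^2}=\frac{2k}{k^2+1}.
$$
By (4.1), the choice $\sigma^2=r^2-\gamma^2$ solves (2.2). Apply Theorem 3.2. □

## 5. Conclusion

Under (A1) and (A2), the limiting value of (P) is given by (1.2), and the completion threshold by (1.3). For nonconstant weights bounded away from zero, the solution has the limiting spectrum of an unweighted projection of noisier data.

Several questions remain open. We have not determined the rank when the weights can approach zero, as they do in the experiments of [12]. The data in those experiments are also nearly semidefinite, whereas (A1) requires a negative part. We give no convergence rates in $n$ for the main theorems and make no claim at $p=p_c$.

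## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 3:224–294, 2014.

[2] A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 44:2479–2506, 2016.

[3] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 58:1997–2017, 2012.

[4] A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[5] P. Biane. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, 46:705–718, 1997.

[6] D. L. Donoho, M. Gavish, and A. Montanari. The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising. *Proc. Natl. Acad. Sci. USA*, 110:8405–8410, 2013.

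[7] R. Dudeja, Y. M. Lu, and S. Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 51:1616–1683, 2023.

[8] U. Feige and V. Grinberg. Upper bounds on the theta function of random graphs. Preprint, 2025.

[9] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM J. Optim.*, 10:673–696, 2000.

[10] M. B. Hastings. Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry. *J. Stat. Phys.*, 99:171–217, 2000.

[11] N. J. Higham. Computing the nearest correlation matrix—a problem from finance. *IMA J. Numer. Anal.*, 22:329–343, 2002.

[12] H. Lin. An inexact spectral bundle method for convex quadratic semidefinite programming. *Comput. Optim. Appl.*, 53:45–89, 2012.

[13] J. Ma and L. Ping. Orthogonal AMP. *IEEE Access*, 5:2020–2033, 2017.

[14] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

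[15] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, 1206:167–241, 1986.

[17] H.-D. Qi and D. Sun. An augmented Lagrangian dual approach for the H-weighted nearest correlation matrix problem. *IMA J. Numer. Anal.*, 31:491–511, 2011.

[18] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 65:6664–6684, 2019.

[19] T. Tang and K.-C. Toh. A preconditioned augmented Lagrangian method for solving semidefinite programming problems. arXiv:2605.17089.

[20] K.-C. Toh. An inexact primal-dual path following algorithm for convex quadratic SDP. *Math. Programming*, 112:221–254, 2008.

[21] Z. Xue, X. Yuan, J. Ma, and Y. Ma. TARM: a turbo-type algorithm for affine rank minimization. *IEEE Trans. Signal Process.*, 67:5730–5745, 2019.

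[22] Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

## Appendix A. Proof of Theorem 3.1

Write $Y\prec a_n$ if $\|Y\|_{L^q}\le C_{q,\epsilon}n^\epsilon a_n$ for all $q<\infty$ and $\epsilon>0$. Uniform bounds of this type are preserved under products, finite sums, and maxima over polynomially many indices.

Let $\omega$ collect the $g_{ij}$ and the standardized entries of $W$. For a matrix function $M(\omega)$, let $\|\nabla M\|$ be the norm of its differential from the Euclidean norm to the Frobenius norm. Put $\tau_n(M)=n^{-1}\mathbb E\operatorname{tr}M$.

Let $\mathfrak F$ consist of the smooth functions $\varphi$ such that $\varphi$ and $\varphi'$ have polynomial growth. Let $\mathfrak A$ consist of the fixed expressions obtained from $I$ and $W$ by linear combinations, products and the operations $M\mapsto\varphi\circ M$, $\varphi\in\mathfrak F$.

Conjugating $W$ by a signed permutation, and permuting the $g_{ij}$ accordingly, preserves the law of $\omega$. It conjugates every $M\in\mathfrak A$ in the same way. In particular, $\mathbb EM=\tau_n(M)I$.

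**Lemma A.1.** *Every $M\in\mathfrak A$ satisfies*
$$
\|\nabla M\|\prec n^{-1/2},\qquad \|M\|\prec1,\qquad \|M-\tau_n(M)I\|_{\max}\prec n^{-1/2}.
$$

*Proof.* The first bound implies the third by (T1). The first two hold for $I$ and $W$, and pass to sums and products. So consider $\varphi\circ M$, where $M$ satisfies all three bounds. We have
$$
\|\nabla(\varphi\circ M)\|\le\sqrt2\max_{i\ne j}|\varphi'(g_{ij})M_{ij}|+\max_{i\ne j}|\varphi(g_{ij})|\,\|\nabla M\|\prec n^{-1/2}.
$$
Given $\omega$, the matrix $\Gamma=\nabla(\varphi\circ M)[\omega']$ is centered Gaussian. For unit vectors $x,y$, the variance of $x^T\Gamma y$ is at most $\|\nabla(\varphi\circ M)\|^2$. A net of the sphere then gives $\|\Gamma\|\prec1$. Since $\mathbb E(\varphi\circ M)=0$, (T1) yields $\|\varphi\circ M\|\prec1$. □

Let $(E_e)$ be the standard orthonormal basis of $\mathcal S^n$, indexed by the off-diagonal pairs and the diagonal positions. Write $M_e=\langle E_e,M\rangle$. For an operator $\mathcal C$ on $\mathcal S^n$, write $\mathcal C_{e'e}=\langle E_{e'},\mathcal CE_e\rangle$. Let $\Xi$ be the diagonal operator $M\mapsto\xi\circ M$.

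A *sandwich operator* is an operator on $\mathcal S^n$ of the form $L(M)=\sum_\ell A_\ell MA'_\ell$, a finite sum with $A_\ell,A'_\ell\in\mathfrak A$. Put $\bar L=\sum_\ell\tau_n(A_\ell)\tau_n(A'_\ell)$, and call $L$ *centered* if $\bar L\prec n^{-1/2}$.

By Lemma A.1, $\|L\|\prec1$. The derivative of $L$ in a unit direction has operator norm $\prec n^{-1/2}$, uniformly in the direction. Also,

$$
\|LE_e-\bar LE_e\|_{\max}\prec n^{-1/2}.\tag{A.1}
$$

The next lemma shows that a change in one weight has a negligible indirect effect on any single entry.

**Lemma A.2.** *Let $\mathcal C=L_1\Xi L_2\cdots\Xi L_j$, where the $L_r$ are sandwich operators and $L_2,\dots,L_j$ are centered. If $j=1$, assume that $L_1$ is centered. Then $\|\mathcal CE_e\|_{\max}\prec n^{-1/2}$ for every off-diagonal $e$.*

*Proof.* The case $j=1$ is (A.1). We proceed by induction on $j$.

Differentiate $\mathcal CE_e$ in a unit direction. A derivative falling on some $L_r$ contributes $\prec n^{-1/2}$ in Frobenius norm. A derivative falling on the $\Xi$ preceding $L_r$ contributes at most a factor $\prec1$ times $\|L_r\Xi\cdots\Xi L_jE_e\|_{\max}$. This is $\prec n^{-1/2}$ by induction.

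Hence $\|\nabla(\mathcal CE_e)\|\prec n^{-1/2}$. By (T1), it remains to bound the means $\mathbb E\mathcal C_{e'e}$.

If $e'\ne e$, conjugating $W$ by a suitable diagonal sign matrix reverses the sign of $\mathcal C_{e'e}$. Its mean is therefore zero.

By permutation symmetry, $\mathbb E\mathcal C_{ee}$ is the same for all off-diagonal $e$. The diagonal positions contribute $\prec n$ to the trace of $\mathcal C$. Put $\mathcal C'=L_2\Xi\cdots\Xi L_jL_1$. Cyclicity of the trace gives
$$
\mathbb E\mathcal C_{ee}-\mathbb E[\xi(g_e)\mathcal C'_{ee}]\prec n^{-1}.
$$

Since $\mathbb E\xi=0$, there is a polynomial $T$ with $\xi(x)=xT(x)-T'(x)$. Gaussian integration by parts gives

$$
\mathbb E[\xi(g_e)Y]=\mathbb E\Big[T(g_e)\frac{\partial Y}{\partial g_e}\Big],\qquad \mathbb E[T\xi']=\mathbb E\xi^2 .\tag{A.2}
$$

Take $Y=\mathcal C'_{ee}$. Derivatives falling on sandwich operators are $\prec n^{-1/2}$. The remaining terms are
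$$
\xi'(g_e)\,(L_2\Xi\cdots\Xi L_r)_{ee}\,(L_{r+1}\Xi\cdots\Xi L_jL_1)_{ee},\qquad 2\le r<j .
$$
They are $\prec n^{-1/2}$ by the induction hypothesis, applied to the first bracket. □

**Proof of Theorem 3.1.** We show by induction on $k$ that, for every polynomial $\Theta$,

$$
\tau_n(\Theta(W,S_1,\dots,S_k))-\tau(\Theta(w,s_1,\dots,s_k))\prec n^{-1/2}.\tag{A.3}
$$

For $k=0$ this is the standard estimate for GOE moments. Assume it for $k-1$.

For $2\le l\le k$, let $L_l$ be the derivative of $\Phi_l$ in its second argument at $(W,S_{l-1})$. It is a sandwich operator. It is centered by the hypothesis of the theorem and the induction hypothesis. Likewise, the diagonal entries of $F_1,\dots,F_k$ are $\prec n^{-1/2}$.

Fix an off-diagonal $e$. Differentiating (3.1) gives
$$
\frac{\partial S_l}{\partial g_e}=\xi'(g_e)\Big((F_l)_eE_e+\sum_{r<l}(F_r)_e\,\Xi L_l\cdots\Xi L_{r+1}E_e\Big).
$$
Let $\Theta$ be self-adjoint, evaluated at $(W,S_1,\dots,S_k)$. Let $L^\Theta_r$ be its derivative in $S_r$. Since $(F_r)_e\prec n^{-1/2}$, (A.1) and Lemma A.2 give

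$$
\frac{\partial\Theta_e}{\partial g_e}-\xi'(g_e)\sum_r\bar L^\Theta_r\,(F_r)_e\prec n^{-1}.\tag{A.4}
$$

Taking $\Theta=\Phi_l$ shows that $\partial(F_l)_e/\partial g_e\prec n^{-1}$. The Gaussian Poincaré inequality in the single variable $g_e$ now gives, for $\varphi\in\mathfrak F$,

$$
\mathbb E[\varphi(g_e)(F_l)_e(F_r)_e]-\mathbb E\varphi\cdot\mathbb E[(F_l)_e(F_r)_e]\prec n^{-3/2}.\tag{A.5}
$$

We have
$$
\tau_n(S_l\Theta)=\frac1n\sum_e\mathbb E[\xi(g_e)(F_l)_e\Theta_e],
$$
where the sum runs over off-diagonal $e$. Apply (A.2), then (A.4), then (A.5) with $\varphi=T\xi'$. Each summand has error $\prec n^{-3/2}$, and the diagonals of the $F_r$ are negligible. Therefore

$$
\tau_n(S_l\Theta)-\mathbb E\xi^2\sum_r\tau_n(F_lF_r)\,(\tau_n\otimes\tau_n)(\partial_r\Theta)\prec n^{-1/2}.\tag{A.6}
$$

Both terms are unchanged when $\Theta$ is transposed, so (A.6) holds for every word $\Theta$.

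By the induction hypothesis, $\mathbb E\xi^2\,\tau_n(F_lF_r)$ differs from $\tau(s_ls_r)$ by $\prec n^{-1/2}$. Thus (A.6) is the recursion (1.4), up to errors of that size. Any word containing some $S_l$ can be rotated to begin with it. Induction on the length of the word proves (A.3).

Assertion (i) follows from (A.3) and Lemma A.1.

For (ii), first take $\psi\in\mathfrak F$. The squared row norms are the diagonal entries of $(\psi\circ F_k)^2\in\mathfrak A$. By Lemma A.1 they are uniformly close to $\tau_n((\psi\circ F_k)^2)$. By (A.5) and (A.3), this tends to $\mathbb E\psi^2\,\tau(f_k^2)$.

For general $\psi$, choose $\varphi_\pm\in\mathfrak F$ with $0\le\varphi_-\le|\psi|\le\varphi_+$ and $\mathbb E(\varphi_+^2-\varphi_-^2)$ arbitrarily small. This is possible because $\psi$ is locally Riemann integrable and has polynomial growth. The conclusion follows by comparison. □
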